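\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Rf}{\mathcal{R}_{\mathbf{f}}}
\newcommand{\Bf}{\mathcal{B}_{\mathbf{f}}}
\newcommand{\dalg}{\partial_{\rm alg}}
\DeclareMathOperator{\rank}{rank}

\title{\textbf{A Short Proof of the Degree Formula\\ for SDP-Exactness}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
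The objective functions for which the Shor relaxation of a quadratic program is exact form a semialgebraic region. Cifuentes, Harris and Sturmfels gave a formula for the degree of its algebraic boundary. We derive their formula from Cramer's rule and B\'ezout's Theorem. We identify the hypotheses under which it describes the real boundary, and we find the correct degree in all remaining generic cases.
\end{abstract}

\section{Introduction}

Fix a tuple $\ff=(f_1,\ldots,f_m)$ of real quadratic polynomials in $n$ variables. Each further quadratic polynomial $g$ gives an optimization problem
\begin{equation}\label{eq:qp}
\min_{x\in\RR^n}\ g(x)\quad\text{subject to}\quad f_1(x)=\cdots=f_m(x)=0 .
\end{equation}
The \emph{SDP-exact region} $\Rf$ consists of those $g$ for which Shor's semidefinite relaxation \cite{Shor} solves \eqref{eq:qp} with strict complementarity; see Definition~\ref{def:region}. Its \emph{algebraic boundary} $\dalg\Rf$ is the complex Zariski closure of the topological boundary $\partial\Rf$. The main theorem of Cifuentes, Harris and Sturmfels \cite[Theorem~3.5]{CHS} states that, for $m\le n$ and generic $\ff$, this hypersurface has degree
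\begin{equation}\label{eq:beta}
\beta(m,n)\ =\ 2^m\left(n\binom{n}{m}-\binom{n}{m+1}\right).
\end{equation}
Our goal is a short and self-contained proof. We start with two examples, in which we write $g(x)=x^TCx+2c^Tx$ with $C=(c_{ij})$ symmetric.

\begin{example}[$m=n=2$]
Let $f_i=x_i^2-1$. The relaxation certifies that the vertex $(1,1)$ of the square is optimal, with strict complementarity, precisely when
\[
\begin{pmatrix}-c_1-c_{12}&c_{12}\\ c_{12}&-c_2-c_{12}\end{pmatrix}\ \succ\ 0 .
\]
This cone is bounded by a quadric. The four vertices give total degree $8=\beta(2,2)$.
\end{example}

The second example shows that the theorem needs hypotheses beyond genericity.

\begin{example}[$m=1,\,n=2$]\label{ex:hyperbola}
Every hyperbola is affinely equivalent to $x_1x_2=1$. Here $g\in\Rf$ forces $c_{11},c_{22}>0$, and we can rescale to $c_{11}=c_{22}=1$. Definition~\ref{def:region} then asks for a number $r\in(-1,1)$ with
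\[
\frac{(c_1+c_2)^2}{(1+r)^2}-\frac{(c_1-c_2)^2}{(1-r)^2}\ =\ 4 .
\]
There is one if $c_1\ne\pm c_2$, and there is none if $c_1=-c_2$. Hence $\dalg\Rf$ is defined by $c_{11}c_{22}(c_1^2c_{22}-c_2^2c_{11})$. Its degree is $5$, whereas $\beta(1,2)=6$. The formula counts the cubic twice, and it omits the two hyperplanes, which come from the asymptotes.
\end{example}

Double counting occurs only for $m=1$, but extra components occur whenever the feasible set is unbounded. We prove the count behind \eqref{eq:beta} for all $m\le n$ and generic $\ff$. We show that it equals $\deg(\dalg\Rf)$ when $m\geq 2$ and the feasible set is compact and Zariski dense in its complex variety. We then compute $\deg(\dalg\Rf)$ in every other generic case.

The proof in \cite{CHS} starts from the conormal variety of the Veronese variety, as in \cite{NRS}, and projects it. A Gr\"obner basis is constructed to find the ideal of the projected boundary variety, ideals are compared by saturation, and the class of the projected conormal variety is taken from \cite{NR}. We keep one idea from that proof: intersect with the Hessian determinant and discard the part at infinity. The other steps become unnecessary once the Hessian is used as a \emph{coordinate}. The boundary is then parametrized by a product of three simple varieties, and there is nothing to eliminate. This parametrization is modeled on the one for the Euclidean distance problem in \cite[\S5]{CHS}. The bihomogeneous Lagrange equations that we use appear in Nie and Ranestad's proof of \cite[Theorem~2.2]{NR}. Exactness regions were studied further by Lindberg and Rodriguez \cite{LR} and by Henrion \cite{Hen}, but we know of no other proof of \eqref{eq:beta}.

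The article has three more sections. Section~\ref{sec:main} contains the entire proof of the degree formula, which is Theorem~\ref{thm:main}. Section~\ref{sec:infinity} treats the cases where that formula must be modified. In Section~\ref{sec:related} we deduce \cite[Conjecture~5.7]{CHS} on the Euclidean distance problem, and we obtain the companion formula for general semidefinite programs.

\section{The Degree of the SDP-Exact Boundary}\label{sec:main}

The constant term of $g$ is irrelevant. We therefore work in the space $\cQ$ of complex quadratic polynomials modulo constants, of dimension $N=\binom{n+1}{2}+n$. We write
\[
g(z)=z^TCz+2c^Tz\qquad\text{and}\qquad f_i(z)=z^TA_iz+2a_i^Tz+\alpha_i ,
\]
with $C$ and $A_i$ symmetric. Let $V\subset\CC^n$ be the variety of $\ff$, and let $V_\RR$ be its set of real points. The Lagrangian $g-\sum_i\lambda_if_i$ has coefficients
\begin{equation}\label{eq:Hh}
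H=C-\textstyle\sum_i\lambda_iA_i\qquad\text{and}\qquad h=c-\textstyle\sum_i\lambda_ia_i .
\end{equation}

\begin{definition}[{\cite[Definition~3.2]{CHS}}]\label{def:region}
A real $g\in\cQ$ lies in $\Rf$ if there are $x\in V_\RR$ and $\lambda\in\RR^m$ such that $H\succ0$ and $Hx+h=0$.
\end{definition}

The equation $Hx+h=0$ can be solved for $g$. It says that $g$ equals
\begin{equation}\label{eq:phi}
\varphi(x,\lambda,H)\ :=\ (z-x)^TH(z-x)+\textstyle\sum_i\lambda_if_i(z).
\end{equation}
Thus $\Rf$ is the image of $V_\RR\times\RR^m\times\{H\succ0\}$ under $\varphi$. Let $D$ be the hypersurface of singular complex symmetric $n\times n$ matrices. Our candidate for the algebraic boundary is
\[
\Bf\ :=\ \text{the Zariski closure of }\varphi(W),\qquad\text{where}\quad W=V\times\CC^m\times D .
\]

\begin{theorem}\label{thm:main}
Let $1\le m\le n$ and let $\ff$ be generic.
\begin{itemize}
\item[(a)] The variety $\Bf$ is a hypersurface. Its degree is $\beta(m,n)$ if $m\ge2$, and $\frac12\beta(1,n)$ if $m=1$.
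\item[(b)] If $V_\RR$ is compact and Zariski dense in $V$, then $\dalg\Rf=\Bf$.
\end{itemize}
\end{theorem}

We record what genericity provides. Let $\overline V\subset\PP^n$ be defined by the homogenized $f_i$. Bertini's Theorem, applied in $\CC^n$ and in the hyperplane at infinity, shows that
\begin{equation}\label{eq:reg}
A_1x+x_0a_1,\ \ldots,\ A_mx+x_0a_m\quad\text{are linearly independent for all }(x_0:x)\in\overline V.
\end{equation}
So $\overline V$ is smooth and transverse to $\{x_0=0\}$, and $W$ has pure dimension $N-1$. For $m<n$, the variety $V$ is also irreducible, so the density in (b) only means that \eqref{eq:qp} is feasible. For $m=n$ it means that all $2^n$ points of $V$ are real.

The hypersurface $D$ is irreducible, being the image of $\CC^{n\times(n-1)}$ under $B\mapsto BB^T$. Taking $B$ real shows that its positive semidefinite points are Zariski dense. The determinant vanishes to order one along $D$, because a matrix of rank $n-1$ has nonzero adjugate.

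We use three lemmas. The first is the count that is made in \cite{CHS}. The other two justify the passage from that count to the degree of the real boundary.

\begin{lemma}\label{lem:count}
The preimage in $W$ of a generic line in $\cQ$ consists of $\beta(m,n)$ points.
\end{lemma}

\begin{proof}
Give $\PP^{N+m-1}$ the coordinates $(\lambda:H:h)$, or equivalently $(\lambda:g)$ by \eqref{eq:Hh}. Consider
\[
X\ =\ \bigl\{\,(x_0:x)\in\overline V,\ \ Hx+x_0h=0\,\bigr\}\ \subset\ \PP^n\times\PP^{N+m-1}.
\]
Over each point of $\overline V$ these are $n$ independent linear equations. Hence $X$ is a projective bundle over $\overline V$, and it is a smooth complete intersection. Its class is $(2s)^m(s+t)^n$, where $s$ and $t$ are the hyperplane classes of the two factors.

We find the divisor of $\det H$ on $X$. Where $x_0=1$, we have $h=-Hx$ and the matrix $H$ is free. So here the divisor is $V\times\PP(\CC^m\times D)$, with multiplicity one. Let $\overline W$ be the closure of this set. At infinity we use Cramer's rule
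\[
x_j\det H\ =\ -\,x_0\det H_j ,
\]
where $H_j$ is $H$ with column $j$ replaced by $h$. Over a point $(0:x)$ with $x_j\ne0$, the vector $h$ is free, and a general $H$ has kernel $\CC x$. The columns of $H$ other than the $j$th are then independent, so $\det H_j\neq0$ for general $h$. Thus $\det H$ and $x_0$ vanish to the same order along $X\cap\{x_0=0\}$. We conclude that
\begin{equation}\label{eq:class}
[\,\overline W\,]\ =\ (2s)^m\,(s+t)^n\,(nt-s).
\end{equation}

The span of a generic line is cut out by $N-2$ generic linear forms in $g$. The coordinates of $g$ have no common zero on $X$, since $g=0$ forces $\lambda=0$ by \eqref{eq:reg}. By Bertini's Theorem, our forms meet $\overline W$ transversally in finitely many points, all with $x_0\neq0$. After scaling, these are the points to be counted. By B\'ezout's Theorem, their number is the coefficient of $s^nt^{m+1}$ in \eqref{eq:class}. That coefficient is \eqref{eq:beta}.
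\end{proof}

\begin{lemma}\label{lem:fiber}
Outside a subset of $W$ of dimension at most $N-2$, each point lies in a fiber of $\varphi|_W$ that has exactly one element if $m\ge2$, and exactly two if $m=1$.
\end{lemma}

\begin{proof}
The case $n=1$ is clear, since $D=\{0\}$. Let $n\ge2$, and let $\ff$ vary over all complex tuples. The quadruples $(\ff,x,\lambda,H)$ with $\ff(x)=0$ and $H\in D$ form a vector bundle $\mathcal W$ over $\CC^n\times\CC^m\times D$. It suffices to show that the constructible set $\mathcal Z\subset\mathcal W$ where the conclusion fails has smaller dimension than $\mathcal W$. We may therefore fix $(x,\lambda,H)$ with $\rank H=n-1$, and take $\ff$ generic subject to $\ff(x)=0$. After translating $z$ and subtracting $\sum_i\lambda_if_i$ from the objective, we have $x=0$ and $\lambda=0$. In particular, all $\alpha_i$ vanish.

A point $(y,\mu,K)\in W$ lies in the fiber through $(0,0,H)$ if and only if
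\begin{equation}\label{eq:second}
K=H-\textstyle\sum_i\mu_iA_i\qquad\text{and}\qquad Ky=\textstyle\sum_i\mu_ia_i .
\end{equation}
If $y=0$ then $\mu=0$, because the $a_i$ are independent. The solutions with $\mu=0$ are the points $y$ of $V$ on the line $\ker H$. Besides the origin, there is one such point if $m=1$, and there is none if $m\ge2$.

It remains to exclude solutions with $y\ne0$ and $\mu\ne0$. Fix such a pair, say with $\mu_1\neq0$. By the first equation in \eqref{eq:second}, we can use $(K,a_1,f_2,\ldots,f_m)$ as coordinates for $\ff$. The second equation determines the $n$ entries of $a_1$. The equations $f_2(y)=\cdots=f_m(y)=0$ impose $m-1$ conditions on $f_2,\ldots,f_m$. Finally, $K$ must satisfy
\[
\det K=0\qquad\text{and}\qquad y^T(H+K)y=\textstyle\sum_i\mu_if_i(y)=0 .
\]
These are two conditions, since $D$ is irreducible and is not a hyperplane. Hence $\ff$ lies in a set of codimension $n+m+1$. As $(y,\mu)$ has only $n+m$ parameters, a generic $\ff$ avoids all of these sets.
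\end{proof}

We now turn to real points. Let $W_+$ be the set of real $(x,\lambda,H)\in W$ with $H\succeq0$.

\begin{lemma}\label{lem:real}
We have $\varphi(W_+)\subseteq\partial\Rf$, with equality if $V_\RR$ is compact.
\end{lemma}

\begin{proof}
We begin with a standard argument from Lagrangian duality (cf.~\cite{CAPT}). Let $g=\varphi(x,\lambda,H)$ with $x\in V_\RR$, $\lambda\in\RR^m$ and $H\succeq0$. By \eqref{eq:phi}, the point $x$ minimizes $g$ on $V_\RR$, and it is the only minimizer if $H\succ0$. By \eqref{eq:reg}, the pair $(g,x)$ determines $\lambda$, and hence $H$. So each $g\in\Rf$ has only one such representation.

This has two consequences. First, $\varphi$ is injective on the $N$-dimensional manifold $V_\RR\times\RR^m\times\{H\succ0\}$, so $\Rf$ is open by invariance of domain. Second, $\varphi(W_+)$ is disjoint from $\Rf$. It lies in the closure of $\Rf$, as one sees by adding $\epsilon I$ to $H$. This proves the inclusion.

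Conversely, write $g\in\partial\Rf$ as a limit of points $\varphi(x^{(k)},\lambda^{(k)},H^{(k)})$ with $H^{(k)}\succ0$. We may assume that $(1:x^{(k)})$ converges to a real point $(x_0:x)\in\overline V$. The multipliers solve linear systems whose matrices converge to the matrix of full column rank in \eqref{eq:reg}. Hence $\lambda^{(k)}$ and $H^{(k)}$ converge, and the limits satisfy
\begin{equation}\label{eq:limit}
H\succeq0\qquad\text{and}\qquad Hx+x_0h=0 .
\end{equation}
If $V_\RR$ is compact then we can take $x_0=1$, so $g=\varphi(x,\lambda,H)$. Since $\Rf$ is open, it does not contain $g$. Thus $H$ is singular and $g\in\varphi(W_+)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:fiber}, the variety $\Bf$ has pure dimension $N-1$. A generic line meets it in $\deg\Bf$ points, and each of these has one preimage in $W$ if $m\geq2$, and two if $m=1$. So (a) follows from Lemma~\ref{lem:count}. Under the hypotheses of (b), the set $W_+$ is Zariski dense in $W$. By Lemma~\ref{lem:real}, its image $\partial\Rf$ is then Zariski dense in $\Bf$.
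\end{proof}

\section{Boundary Components at Infinity}\label{sec:infinity}

We now drop the hypotheses in Theorem~\ref{thm:main}(b). If $V_\RR$ is empty then so is $\Rf$. The next result covers all other cases. We write $V_\infty=\overline V\cap\{x_0=0\}\subset\PP^{n-1}$.

\begin{theorem}\label{thm:rest}
Let $\ff$ be generic and suppose that $V_\RR\neq\emptyset$. The degree of $\dalg\Rf$ equals
\begin{itemize}
\item[(a)] $kn$, if $m=n\ge2$ and $V$ has $k$ real points;
\item[(b)] $\deg\Bf+k$, if $m=n-1$ and $V_\infty$ has $k$ real points;
\item[(c)] $\deg\Bf+2^m\binom{n}{m+1}$, if $m\le n-2$ and $V_\RR$ is unbounded.
\end{itemize}
\end{theorem}

For $m\ge2$, the number in (c) is $n2^m\binom nm$. In that case, the divisor that we discarded in Lemma~\ref{lem:count} belongs to the boundary after all. Table~\ref{tab:degrees} lists small values.

\begin{table}[ht]
\centering
\begin{tabular}{c|cccc}
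\toprule
\multicolumn{5}{c}{$V_\RR$ compact and dense}\\
\midrule
$m\backslash n$&3&4&5&6\\
\midrule
1&6&10&15&21\\
2&32&80&160&280\\
3&24&120&360&840\\
4&&64&384&1344\\
\bottomrule
\end{tabular}\qquad
\begin{tabular}{c|cccc}
\toprule
\multicolumn{5}{c}{$V_\RR$ unbounded}\\
\midrule
$m\backslash n$&3&4&5&6\\
\midrule
1&12&22&35&51\\
2&$32+k$&96&200&360\\
3&&$120+k$&400&960\\
4&&&$384+k$&1440\\
\bottomrule
\end{tabular}
\caption{The degree of $\dalg\Rf$. Here $k$ is the number of real points at infinity.}
\label{tab:degrees}
\end{table}

\begin{example}[$m=2,\,n=3$]
A generic intersection of two real quadrics in $3$-space has $0$, $2$ or $4$ real points at infinity. If it is nonempty then $\dalg\Rf$ has degree $32$, $34$ or $36$, respectively. Each value occurs on a nonempty open set of pairs $\ff$.
\end{example}

For the proof, we attach to each real point $v\in V_\infty$ the convex cone
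\[
E_v\ =\ \bigl\{\,\bigl(H+\textstyle\sum_i\lambda_iA_i,\ c\bigr)\in\cQ\ :\ H\succeq0,\ Hv=0,\ \lambda\in\RR^m,\ c\in\RR^n\,\bigr\}.
\]

\begin{lemma}\label{lem:cones}
The boundary $\partial\Rf$ is the union of $\varphi(W_+)$ and the cones $E_v$.
\end{lemma}

\begin{proof}
In view of Lemma~\ref{lem:real} and \eqref{eq:limit}, we need only show that $E_v\subseteq\partial\Rf$. The linear form $v^TCv$ vanishes on $E_v$ and is positive on $\Rf$, so these sets are disjoint.

We next approximate $g\in E_v$ from $\Rf$. After perturbing $c$ and rescaling $v$, we may assume that $h^Tv<0$ and $\|v\|=1$. Since $\overline V$ crosses $\{x_0=0\}$ transversally, we can let $x\in V_\RR$ tend to infinity with $x/\|x\|\to v$. Let $P_x$ be the orthogonal projection onto $x^\perp$. In the manner of a quasi-Newton update, set
\[
H_x\ =\ P_xHP_x-\frac{hh^T}{h^Tx}.
\]
Then $H_xx+h=0$ and $H_x\to H$, and eventually $H_x\succeq0$. Hence $\varphi(x,\lambda,H_x)$ lies in the closure of $\Rf$ and converges to $g$.
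\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rest}]
Let $m=n\geq 2$. For each $x\in V$, the linear map $(\lambda,H)\mapsto\varphi(x,\lambda,H)$ is an isomorphism by \eqref{eq:reg}. So each real $x$ contributes a hypersurface of degree $n$. These are distinct by Lemma~\ref{lem:fiber}, which proves (a).

Let $m<n$. By Lemma~\ref{lem:cones}, we have $\dalg\Rf=\Bf\cup\Delta$, where $\Delta$ is the Zariski closure of $\bigcup_vE_v$. If $m=n-1$ then the vectors $A_iv$ span $v^\perp$, so $E_v$ spans the hyperplane $\{v^TCv=0\}$. Thus $\Delta$ consists of $k$ hyperplanes.

In case (c), the variety $V_\infty$ is smooth and irreducible, and it has a real point. Its real points are therefore Zariski dense, and $\Delta$ is the cone over the image of the smooth irreducible variety $X\cap\{x_0=0\}$. That variety has class $s(2s)^m(s+t)^n$. As in Lemma~\ref{lem:count}, a generic line has $2^m\binom n{m+1}$ preimages in it, so $\Delta$ is a hypersurface. The usual biduality argument shows that this number is $\deg\Delta$. Indeed, differentiating $v^TA_iv=0$ gives $\dot v^TCv=\sum_i\lambda_i\dot v^TA_iv=0$. Differentiating $v^TCv=0$ then gives $v^T\dot Cv=0$. So the tangent hyperplane at a general point of $\Delta$ determines $v$, and \eqref{eq:reg} determines $\lambda$.

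In both cases, $\Delta$ is defined by a polynomial in $C$ alone. The irreducible hypersurface $\Bf$ has points with any prescribed $C$, since $\det(C-\lambda_1A_1)=0$ is always solvable. So $\Bf$ is not a component of $\Delta$, and the degrees add.
\end{proof}

\begin{remark}
The hypersurface $\Delta$ in (c) consists of the quadrics $C$ that are tangent to $V_\infty$. Its degree is the algebraic degree of rank-one semidefinite programming, found by Nie, Ranestad and Sturmfels \cite[Theorem~11]{NRS}.
\end{remark}

\section{Euclidean Distance and the Rank-One Region}\label{sec:related}

The Euclidean distance (ED) problem is the case $g(z)=\|z-u\|^2$, that is, $(C,c)=(I,-u)$. Restricting $\varphi$ to the part of $W$ where $C=I$, we obtain the map
\[
\psi:\ V\times\bigl\{\lambda\in\CC^m:\det\bigl(I-\textstyle\sum_i\lambda_iA_i\bigr)=0\bigr\}\to\CC^n,\qquad (x,\lambda)\mapsto x-\textstyle\sum_i\lambda_i(A_ix+a_i).
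\]
By \cite[Theorem~5.6]{CHS}, for generic $\ff$ its closed image is a hypersurface of degree $m2^m\binom nm/\deg\psi$. Conjecture~5.7 in that paper asserts that $\deg\psi=1$ for $m\ge2$.

\begin{corollary}
If $2\le m\le n$ and $\ff$ is generic, then $\psi$ is birational onto its image.
\end{corollary}

\begin{proof}
Linear substitutions in $z$ act on the sets $\mathcal Z\subset\mathcal W$ in the proof of Lemma~\ref{lem:fiber}. They act transitively on the invertible complex symmetric matrices $C$. So all fibers of $\mathcal Z$ over such $C$ are isomorphic. If $M$ is the number of coefficients of $\ff$, then $\dim\mathcal Z\le M+N-2$. Hence the fiber over $C=I$ has dimension at most $M+n-2$. For generic $\ff$, it meets the domain of $\psi$ in dimension at most $n-2$. That domain has pure dimension $n-1$.
\end{proof}

We finish with \cite[Theorem~2.6]{CHS}, which concerns a generic semidefinite program with $l=m+1$ linear constraints on matrices of size $d=n+1$. We may assume that the constraint matrices $\cA_0,\ldots,\cA_m$ have right hand sides $1,0,\ldots,0$. Now $\overline V\subset\PP^n$ is defined by $x^T\cA_ix=0$ for $i\ge1$. The feasible matrices of rank one correspond to the set $F$ of real $x\in\overline V$ with $x^T\cA_0x>0$. The \emph{rank-one region} consists of the cost matrices
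\begin{equation}\label{eq:sdp}
\mathcal C\ =\ Y+\textstyle\sum_{i=0}^m\lambda_i\cA_i\qquad\text{with}\quad Yx=0,
\end{equation}
where $x\in F$, the $\lambda_i$ are real, and $Y\succeq0$ has rank $d-1$.

\begin{theorem}
Let $3\le l\le d$ and let the $\cA_i$ be generic. The complex matrices \eqref{eq:sdp} with $x\in\overline V$ and $\rank Y\le d-2$ form a hypersurface of degree
\[
2^{l-1}(d-1)\binom dl-2^l\binom d{l+1}.
\]
It is the algebraic boundary of the rank-one region if $F$ is compact and Zariski dense in $\overline V$.
\end{theorem}

\begin{proof}
By Bertini's Theorem for $\overline V$ and for its intersection with $\{x^T\cA_0x=0\}$, the vectors $\cA_0x,\ldots,\cA_mx$ are independent for all $x\in\overline V$. This replaces \eqref{eq:reg}. We go through the three lemmas of Section~\ref{sec:main}.

The pairs $(x,(\lambda:Y))$ with $Yx=0$ form a projective bundle over $\overline V$ of class $(2s)^m(s+t)^{n+1}$. On it, the adjugate of $Y$ equals $\delta\cdot xx^T$, where $\delta$ is a section of bidegree $(-2,n)$. On the chart $x_j=1$, this section is the determinant of the matrix obtained from $Y$ by deleting row and column $j$, and the entries of that matrix are free. So $\{\rank Y\le d-2\}$ has class $(2s)^m(s+t)^{n+1}(nt-2s)$. The preimages of a generic line are counted by the coefficient of $s^nt^{m+2}$, which is the stated number.

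For generic injectivity, fix $x$, set $\lambda=0$, and fix $Y$ of rank $d-2$. Let $(y,\mu,K)$ be another preimage, so that $K=Y-\sum_i\mu_i\cA_i$. As before, $y\ne x$ and $\mu\ne0$. For fixed $y$, the matrices $K$ with $Ky=0$ and $\rank K\le d-2$ form an irreducible variety of codimension $n+2$. It is not contained in the hyperplane $\{x^TKx=0\}$, since $d\ge3$. If $\mu_0\ne0$, we use $K$ as a coordinate in place of $\cA_0$. This gives $(n+2)+m$ conditions, against $n+m+1$ parameters $(y,\mu)$. If $\mu_0=0$ and, say, $\mu_1\ne0$, then $K$ replaces $\cA_1$ and ranges over that hyperplane. This gives $(n+2)+(m-1)$ conditions, against $n+m$ parameters. So generically there is no other preimage.

Finally, a feasible matrix $zz^T$ has cost $z^TYz+\lambda_0$. With this identity in place of \eqref{eq:phi}, and $F$ in place of $V_\RR$, the proofs of Lemma~\ref{lem:real} and Theorem~\ref{thm:main}(b) give the last assertion.
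\end{proof}

\end{document}
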